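\documentclass[11pt]{article}

\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\lamL}{\lambda_{\mathrm L}}
\newcommand{\lamR}{\lambda_{\mathrm R}}
\newcommand{\bL}{\hat\beta_{\mathrm L}}
\newcommand{\bR}{\hat\beta_{\mathrm R}}
\newcommand{\one}{\mathbf 1}

\title{Design Geometry and Prediction Suboptimality of the Lasso\\
under Martingale Difference Noise}
\author{Claude}
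\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centered ridge refinement is known to lower the mean prediction error of the Lasso when selection is nonempty with probability close to one and the tuning parameter exceeds the expected maximal correlation between the columns and the noise. Under Gaussian noise, redundancy among the columns can reduce this level to order \(\sigma/\sqrt n\). We determine how much of the reduction remains for martingale difference noise with conditional variances at most \(\sigma^2\) and normalized \(n\times p\) designs with entries bounded by a fixed \(K>1\). Suppose the columns have a parametrization of fixed dimension \(d\) and fixed Lipschitz constant, and let \(N=\min\{n,p\}\to\infty\). The worst case level stays of order \(\sigma/\sqrt n\) if \(d=1\). Otherwise it is asymptotic to \((K+1)\sigma\sqrt{k/n}\), where \(k=\log^*N\) for \(d=2\) and \(k=\log\log N/\log\{d/(d-2)\}\) for \(d\geq3\). If only the Gaussian level is restricted, to at most \(G\sigma/\sqrt n\) for a fixed \(G\geq1\), and \(n\geq(\log p)^2\), the same formula holds with \(k=\log p/\log\log p\). Independent two point errors, with a law depending on \(n\) and \(p\), attain these three asymptotic levels. When the tuning parameter is a fixed fraction of any of them, we construct examples in which, with probability tending to one, every ridge penalty increases the prediction error.
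\end{abstract}

\section{Introduction}

The penalty of the Lasso \citep{tibshirani1996} is usually calibrated to the noise level
\[
\nu(X,\varepsilon):=\E\|X^\top\varepsilon/n\|_\infty .
\]
For normalized columns and Gaussian errors, this level is at most of the universal order \(\sigma\sqrt{(\log p)/n}\). It can be far smaller when the columns are strongly correlated, and several prediction bounds exploit such correlations \citep{vandegeer2013,hebiri2013,dalalyan2017}.

\citet{liu2026a} showed that the same quantity indicates when the Lasso shrinks too much. If the tuning parameter exceeds \(\nu(X,\varepsilon)\) divided by the probability of nonempty selection, the centered ridge refinement of \citet{liu2026b}, suitably tuned, has smaller mean prediction error. That paper bounds the noise level in two settings. For Gaussian errors, it obtains reductions for clusters, approximate subspaces and their unions, Lipschitz families, and paths of bounded length. For martingale differences with conditional variances at most \(\sigma^2\), and design entries bounded by \(K\), it obtains
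\begin{equation}\label{eq:universal}
\nu(X,\varepsilon)\leq 2\sqrt2\,K\sigma\sqrt{\frac{\log(1+p)}{n}},
\end{equation}
which makes no use of geometry. The later expectation bound of \citet{liu2026c} assumes sub-Gaussian errors. We ask how far geometry can improve \eqref{eq:universal}, and with it the range of tuning parameters on which the refinement is guaranteed to help.

The answer depends on the type of redundancy. For paths of bounded length, the Gaussian order \(\sigma/\sqrt n\) persists. For three other classes of bounded designs, each with Gaussian level \(O(\sigma/\sqrt n)\), the worst case level is asymptotic to
\begin{equation}\label{eq:star}
\lambda^\star:=(K+1)\,\sigma\sqrt{\frac kn}.
\end{equation}
Here \(K>1\) and the parameters of the class are fixed, \(N=\min\{n,p\}\to\infty\), and
\[
k=\begin{cases}
\log^*N, & \text{Lipschitz families of dimension }2,\\[3pt]
\dfrac{\log\log N}{\log\{d/(d-2)\}}, & \text{Lipschitz families of dimension }d\geq3,\\[10pt]
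\dfrac{\log p}{\log\log p}, & \text{Gaussian level at most }G\sigma/\sqrt n,\ G\geq1,\ n\geq(\log p)^2.
\end{cases}
\]
The function \(\log^*\) counts the logarithms needed to bring its argument down to one. Thus a Lipschitz parametrization improves \eqref{eq:universal} substantially, whereas a small Gaussian level alone saves only a factor of order \(\sqrt{\log\log p}\). In each case \(\lambda^\star\) is also the worst case threshold for the refinement, among problems in which selection is nonempty with probability tending to one. Above it, a suitable refinement improves mean prediction throughout the class. Below it, there are examples with a single active variable in which, with high probability, even an oracle choice of the ridge penalty is harmful.

The number \(k\) has a simple meaning. A variance bound allows the noise to consist of about \(k\) outliers at random rows, each of size \(\sigma\sqrt{n/k}\). A column can take its largest entries at all of these rows and still be close to every other column. The geometry of the design limits how many outliers one column can match in this way, and \(k\) is that limit to first order. For Lipschitz families, we count the outliers met along a chaining path and construct designs that attain the count.

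Qualitatively, it is classical that mean square increment conditions which suffice for Gaussian processes need not suffice for a central limit theorem \citep{strassen1969,hahn1977}. For Bernoulli processes, \citet{blanchard2024a} found a covering condition for uniform convergence with critical \(L_2\) exponent two, and showed its sharpness by tree constructions. Chaining with truncation goes back to \citet{ossiander1987}, and \citet{nishiyama2000} developed it for martingales. Those two results need entropy conditions of bracketing type, whereas we assume only Euclidean covering numbers. The closest quantitative result is \citet[Theorem~4.3]{basu2025}, which gives the order of our third upper bound in the special case of independent errors and a single cluster. Sparse Bernoulli variables are extremal for bounded vectors in that work; see also \citet{blanchard2024b}. \citet{zhao2026} uses a narrow cluster of small Gaussian width in a counterexample about restricted eigenvalues. To our knowledge, the two Lipschitz rates, the exact constants in all three cases, and the resulting thresholds are new.

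\section{Preliminaries and Background}

\subsection{Notation and Model Assumptions}

The observations follow \(y=X\beta_0+\varepsilon\), where \(X=(x_{ij})\in\R^{n\times p}\) is deterministic with columns \(X_j\), and \(N:=\min\{n,p\}\geq3\). We write \(\langle u,v\rangle_n=u^\top v/n\) and \(\|v\|_n^2=\langle v,v\rangle_n\), and \(\one\) is a vector of ones. Logarithms are natural, and \(\log^*x\) is the least \(j\geq0\) for which the \(j\) times iterated logarithm of \(x\) is at most one. Constants \(C\) depend only on their subscripts and may change between occurrences. The following two assumptions form the martingale setting of \citet{liu2026a} and are in force throughout.

\begin{assumption}[Bounded normalized design]\label{ass:design}
For a fixed \(K>1\), we have \(\|X_j\|_n=1\) and \(|x_{ij}|\leq K\) for all \(i,j\).
\end{assumption}

\begin{assumption}[Martingale difference noise]\label{ass:noise}
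The errors are adapted to a filtration \((\mathcal F_i)\), with \(\E[\varepsilon_i\mid\mathcal F_{i-1}]=0\) and \(\E[\varepsilon_i^2\mid\mathcal F_{i-1}]\leq\sigma^2\) almost surely.
\end{assumption}

We put \(\xi:=\varepsilon/(\sigma\sqrt n)\), so that \(\E[\xi_i^2\mid\mathcal F_{i-1}]\leq1/n\).

\begin{definition}[Normalized noise levels]
With \(g\) a standard Gaussian vector in \(\R^n\), let
\[
\Gamma(X):=\frac{1}{\sqrt n}\,\E\|X^\top g\|_\infty,
\qquad
M(X):=\sup_\varepsilon\E\|X^\top\xi\|_\infty=\frac{\sqrt n}{\sigma}\sup_\varepsilon\nu(X,\varepsilon).
\]
The supremum is over all noise satisfying Assumption~\ref{ass:noise}.
\end{definition}

\begin{definition}[Design classes]
The class \(\mathcal L_d(L)\) consists of the designs with \(X_j=f(t_j)\) for some \(t_j\in[0,1]^d\) and some \(f:[0,1]^d\to\{v:\|v\|_n=1\}\) satisfying \(\|f(t)-f(t')\|_n\leq L\|t-t'\|_2\). The class \(\mathcal C(G)\) consists of the designs with \(\Gamma(X)\leq G\).
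\end{definition}

A \(\delta\)-net is a set of columns such that every column lies within \(\|\cdot\|_n\) distance \(\delta\) of one of them. Its smallest possible size is denoted by \(\mathcal N(X,\delta)\).

\subsection{The Lasso--Ridge Estimator and the Prediction Gap}

For a deterministic \(\lamL>0\), the Lasso \(\bL\) minimizes \(\frac12\|y-X\beta\|_n^2+\lamL\|\beta\|_1\). Let
\[
E:=\{j:|\langle X_j,y-X\bL\rangle_n|=\lamL\},\qquad
s:=\operatorname{sign}\bigl(X_E^\top(y-X\bL)\bigr),\qquad
\Sigma_{n,E}:=X_E^\top X_E/n.
\]
Statements about estimators concern designs in general position: no affine subspace of dimension \(q<N\) contains \(q+2\) signed columns with distinct indices. Then \(\bL\) is unique and \(\Sigma_{n,E}\) is invertible for every \(y\) \citep{tibshirani2013}.

For \(\lamR\geq0\), the refinement is \(\bR=\bL+\hat\delta\), where \(\hat\delta\) minimizes \(\|y-X\bL-X\delta\|_n^2+\lamR\|\delta\|_2^2\) over vectors supported on \(E\). In particular, \(\hat\delta=0\) if \(E=\emptyset\). The prediction gap and its mean are
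\[
\Delta:=\|X(\bL-\beta_0)\|_n^2-\|X(\bR-\beta_0)\|_n^2,\qquad \mathrm{DMSE}:=\E\Delta .
\]

\begin{proposition}[\citealp{liu2026a}]\label{prop:liu}
If \(E\neq\emptyset\), then \(\hat\delta_E=\lamL(\Sigma_{n,E}+\lamR I)^{-1}s\), and \(\|\hat\delta\|_1\leq\lamL|E|/\lamR\) when \(\lamR>0\). Moreover,
\begin{equation}\label{eq:identity}
\Delta=2\lamL s^\top\hat\delta_E-\|X\hat\delta\|_n^2-2\langle X\hat\delta,\varepsilon\rangle_n .
\end{equation}
For the rule \(\lamR=c|E|\) with \(c>0\),
\begin{equation}\label{eq:liu}
\mathrm{DMSE}\geq\frac{2\lamL}{c}\left\{\frac{c(2c+1)}{2(c+1)^2}\,\lamL\,\Prob(E\neq\emptyset)-\nu(X,\varepsilon)\right\}.
\end{equation}
\end{proposition}

\subsection{Maximal Inequalities for Finite Families}

We use the martingale form of Nemirovski's inequality; see \citet[Theorem~A1.1.6]{nishiyama2022}, and \citet{duembgen2010} for background. For square integrable martingale differences \(D_i\in\R^m\),
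\begin{equation}\label{eq:nemirovski}
\E\Bigl\|\sum_iD_i\Bigr\|_\infty\leq C\Bigl\{\log(2m)\sum_i\E\|D_i\|_\infty^2\Bigr\}^{1/2}.
\end{equation}
Let \(T_a(z):=\max\{-a,\min\{z,a\}\}\). The next two lemmas control clipped sums and the part removed by clipping. The first is a version of the Bennett--Freedman bound \citep{freedman1975}. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Clipped sums]\label{lem:clip}
Let \(V\subset\R^n\) be finite, with \(\|v\|_n\leq\delta\) for \(v\in V\). For all \(a,u>0\),
\[
\E\max_{v\in V}\Bigl|\sum_iT_a(v_i\xi_i)\Bigr|\leq\frac1u\left\{a\log(2|V|)+\frac{e^u\delta^2}{a}\right\}.
\]
\end{lemma}

\begin{lemma}[Excess over the clipping level]\label{lem:excess}
For a column \(b\) and \(a>0\), put
\[
U_a(b):=|b^\top\xi|+\sum_i\bigl((K+|b_i|)|\xi_i|-a\bigr)_+ .
\]
For every nonempty set \(B\) of columns,
\[
\E\max_{b\in B}U_a(b)\leq\frac{(K+1)^2}{4a}+CK\sqrt{\log(2|B|)}.
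\]
\end{lemma}

\section{Main Results}

\subsection{A maximal inequality under polynomial covering numbers}

For real \(d>0\), define
\[
k_d(N):=\begin{cases}
0,& d<2,\\
\log^*N,& d=2,\\
\log\log N/\log\{d/(d-2)\},& d>2.
\end{cases}
\]

\begin{theorem}[Geometric maximal inequality]\label{thm:entropy}
Suppose that \(\mathcal N(X,\delta)\leq A\delta^{-d}\) for all \(0<\delta\leq1\), where \(A\geq2\) and \(d>0\). Then, with \(k=k_d(N)\),
\[
M(X)\leq(K+1)\sqrt k+C_dK\bigl(k^{1/4}+\sqrt{\log A}\bigr).
\]
\end{theorem}

\begin{proof}
Put \(\phi(\ell):=2\ell-8\log\ell\), so that \(\phi(\ell)\geq\ell\) for \(\ell\geq48\). Fix an integer \(c_d\geq48\) depending only on \(d\). If \(d<2\), take it so large that \(\phi(\ell)>d\ell\) for \(\ell\geq c_d\). Let
\[
\ell_0:=c_d+\bigl\lceil\sqrt{k+\log A}\,\bigr\rceil,\qquad
\ell_*:=\ell_0+\lceil\log n\rceil,\qquad
h(\ell):=\min\{\log p,\,d\ell\}.
\]
Since \(k\leq C_d\log N\), we have
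\begin{equation}\label{eq:hmax}
h(\ell_*)\leq C_d(\log N+\log A).
\end{equation}
For each integer \(\ell\in[\ell_0,\ell_*]\), choose an \(e^{-\ell}\)-net \(B_\ell\) with \(|B_\ell|\leq Ae^{h(\ell)}\). Given a column \(x\), let \(x^{(\ell_*)}\) be its nearest point in \(B_{\ell_*}\). Recursively, let \(x^{(\ell-1)}\) be the nearest point to \(x^{(\ell)}\) in \(B_{\ell-1}\), with ties broken by a fixed rule. The increments \(v^{(\ell)}:=x^{(\ell)}-x^{(\ell-1)}\), for \(\ell_0<\ell\leq\ell_*\), satisfy \(\|v^{(\ell)}\|_n\leq e^{1-\ell}\). The point \(x^{(\ell)}\) determines all increments up to level \(\ell\).

Call row \(i\) \emph{exceptional for \(x\) at level \(\ell\)} if \(|v_i^{(\ell)}\xi_i|>\ell^{-3}\). Let \(J(x)\) be the set of rows that are exceptional for \(x\) at some level. The first two steps show that
\begin{equation}\label{eq:count}
\E\max_x|J(x)|\leq\bar k:=k+C_d(k^{3/4}+\log A).
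\end{equation}

\emph{Step 1: the levels of the exceptional rows.}
Call a sequence of levels \(\ell_1\leq\dots\leq\ell_m\), with \(m\geq1\), \emph{realized} if there are a column \(x\) and distinct rows \(i_1,\dots,i_m\) such that each \(i_r\) is exceptional for \(x\) at level \(\ell_r\). Fix \(x^{(\ell_m)}\) and the rows. Apply the conditional Chebyshev inequality to the rows one at a time, in decreasing order of their indices. This bounds the probability of the joint event by \(\prod_r\{\ell_r^6(v_{i_r}^{(\ell_r)})^2/n\}\). Summing over the rows and over \(x^{(\ell_m)}\) gives
\[
\Prob\{(\ell_1,\dots,\ell_m)\text{ is realized}\}
\leq Ae^{h(\ell_m)}\prod_{r=1}^m\ell_r^6e^{2-2\ell_r}
=Ae^{h(\ell_m)}\prod_{r=1}^m\frac{e^{2-\phi(\ell_r)}}{\ell_r^2}.
\]
Let \(W\) be the least nonnegative number such that \(\sum_{r\leq m}\phi(\ell_r)\leq h(\ell_m)+W\) for all realized sequences. As \(\sum_{\ell>\ell_0}e^2\ell^{-2}\leq1/2\), summing over sequences yields
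\[
\E e^W\leq1+A\sum_{m\geq1}2^{-m}=1+A .
\]
Hence \(\E W\leq\log(1+A)\).

\emph{Step 2: the number of exceptional rows.}
Fix \(x\). Assign to each row of \(J(x)\) its smallest exceptional level, and sort these levels increasingly. Every nonempty initial segment is realized. Delete the first \(\lceil W\rceil\) terms, or all terms if there are fewer, and call the remainder \(\ell_1\leq\dots\leq\ell_m\). Since \(\phi\geq1\) at every level,
\begin{equation}\label{eq:recursion}
S_r:=\sum_{q\leq r}\phi(\ell_q)\leq h(\ell_r)\leq d\ell_r,\qquad r=1,\dots,m.
\end{equation}
Also \(|J(x)|\leq W+1+m\), so it remains to bound \(m\). If \(d<2\), then \eqref{eq:recursion} forces \(m=0\). In the other cases we may assume \(m\geq1\).

If \(d=2\), then \(\phi(\ell_{r-1})+\phi(\ell_r)\leq2\ell_r\) for \(r\geq2\), and so \(\ell_{r-1}\leq8\log\ell_r\). The numbers \(z_r:=\ell_r/16\) exceed \(3\) and satisfy
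\[
z_r\geq e^{2z_{r-1}}/16\geq e^{z_{r-1}}.
\]
Thus \(m\leq\log^*z_m\). Since \(z_m\leq S_m\leq h(\ell_*)\), it follows from \eqref{eq:hmax} that \(m\leq k+C\log A\).

If \(d>2\), put \(\epsilon_0:=8(\log\ell_0)/\ell_0<1\). Then
\[
S_r-S_{r-1}\geq(2-\epsilon_0)\ell_r\geq\frac{2-\epsilon_0}{d}S_r,
\qquad\text{so}\qquad
S_r\geq\frac{d}{d-2+\epsilon_0}S_{r-1}.
\]
Using \(S_1\geq1\) and \eqref{eq:hmax}, we obtain
\[
m\leq1+\frac{\log\log N+C_d\log A}{\log\{d/(d-2+\epsilon_0)\}}\leq k+C_d(\epsilon_0k+\log A).
\]
Here \(\epsilon_0k\leq16k/\sqrt{\ell_0}\leq16k^{3/4}\). This proves \eqref{eq:count} in all cases.

\emph{Step 3: summation.}
Write \(b=x^{(\ell_0)}\) and \(x'=x^{(\ell_*)}\). The quantity
\[
(x_i'-b_i)\xi_i-\sum_{\ell}T_{\ell^{-3}}(v_i^{(\ell)}\xi_i)
\]
vanishes for \(i\notin J(x)\). For \(i\in J(x)\), its absolute value is at most \((K+|b_i|)|\xi_i|+\ell_0^{-2}\). Therefore, for every \(a>0\),
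\[
|x^\top\xi|\leq|(x-x')^\top\xi|
+\sum_\ell\Bigl|\sum_iT_{\ell^{-3}}(v_i^{(\ell)}\xi_i)\Bigr|
+U_a(b)+(a+\ell_0^{-2})|J(x)|.
\]
Take the maximum over \(x\) and then the expectation. The first term contributes at most \(\sqrt n\,e^{-\ell_*}\E\|\xi\|_2\leq1\). By Lemma~\ref{lem:clip} with \(u=1\), the second contributes at most
\[
\sum_{\ell>\ell_0}\bigl\{\ell^{-3}(\log(2A)+d\ell)+\ell^3e^{3-2\ell}\bigr\}\leq C_d,
\]
because \(\ell_0^2\geq\log A\). We also have \(\ell_0^{-2}\bar k\leq C_d\) and \(\log(2|B_{\ell_0}|)\leq C_d(\sqrt k+\log A)\). Lemma~\ref{lem:excess} and \eqref{eq:count} now give
\[
\E\|X^\top\xi\|_\infty\leq\frac{(K+1)^2}{4a}+a\bar k+C_dK\bigl(k^{1/4}+\sqrt{\log A}\bigr).
\]
Choose \(a=(K+1)/(2\sqrt{\bar k})\) and use \(\sqrt{\bar k}\leq\sqrt k+C_d(k^{1/4}+\sqrt{\log A})\).
\end{proof}

The theorem also applies to a deterministic submatrix \(X_{T_0}\), and so bounds the localized noise level of \citet{liu2026a}. Its first consequence is that the Gaussian bound for paths in that paper extends to martingale noise, up to a constant multiple of \(K\).

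\begin{corollary}[Paths of bounded length]\label{cor:path}
If \(\sum_{j<p}\|X_{j+1}-X_j\|_n\leq L\) for some ordering of the columns, then \(M(X)\leq CK\sqrt{\log(2+L)}\). In particular, this holds for \(X\in\mathcal L_1(L)\).
\end{corollary}

\begin{proof}
Cutting the path by arc length gives \(\mathcal N(X,\delta)\leq1+L/\delta\). Apply Theorem~\ref{thm:entropy} with \(d=1\) and \(A=2+L\).
\end{proof}

\subsection{Exact worst case noise levels}

Partitioning \([0,1]^d\) into cubes of diameter at most \(\delta/L\) shows that
\begin{equation}\label{eq:lipcover}
\mathcal N(X,\delta)\leq(1+L\sqrt d)^d\,\delta^{-d},\qquad X\in\mathcal L_d(L),\quad 0<\delta\leq1.
\end{equation}
By Dudley's entropy bound \citep[Chapter~8]{vershynin2018}, \(\Gamma(X)\leq C_{d,L}\) on this class for every \(d\). The martingale level is unbounded as soon as \(d\geq2\), and the leading term of Theorem~\ref{thm:entropy} is exact.

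\begin{theorem}[Lipschitz families]\label{thm:lipschitz}
Fix an integer \(d\geq2\) and \(L>0\). As \(N\to\infty\),
\[
\sup_{X\in\mathcal L_d(L)}M(X)=(K+1+o(1))\sqrt{k_d(N)}.
\]
The lower bound is attained by designs in general position and i.i.d.\ two point errors whose law depends on \(n\) and \(p\).
\end{theorem}

The next theorem gives the best bound that can be deduced from the Gaussian level alone, whenever that level is of smaller order than the universal one.

\begin{theorem}[Designs with a small Gaussian level]\label{thm:gaussian}
Let \(G\geq1\) be allowed to depend on \(n\) and \(p\). Suppose that \(\Lambda:=(\log p)/G^2\to\infty\) and \(n\geq(\log p)^2\). Then
\[
\sup_{X\in\mathcal C(G)}M(X)=(K+1+o(1))\sqrt{\frac{\log p}{\log\Lambda}}.
\]
The lower bound is attained by i.i.d.\ two point errors, with a law depending on \(n,p,G\), and by designs in general position that form a single cluster of radius \(O(\Lambda^{-1/2})\). The upper bound needs no condition on \(n\).
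\end{theorem}

Both theorems are proved in Appendix~\ref{app:designs}.

\begin{remark}[The five geometric settings]
A single cluster is also close to a subspace of dimension one. For the extremal designs of Theorem~\ref{thm:gaussian} with \(G=1\), the Gaussian bounds of \citet{liu2026a} for clusters, approximate subspaces and unions of subspaces are all \(O(\sigma/\sqrt n)\). Hence none of them extends to Assumption~\ref{ass:noise}, even with a constant depending on \(K\). The bound for paths extends by Corollary~\ref{cor:path}. For Lipschitz families, the Gaussian order \(\sigma/\sqrt n\) persists exactly when \(d=1\).
\end{remark}

\begin{remark}[A fixed error distribution]\label{rem:fixed}
The order in Theorem~\ref{thm:lipschitz} cannot be replaced by any smaller order valid for all fixed laws of finite variance. Take \(p=n\) and any positive sequence \(\omega_n\to0\). Choose large \(n_1<n_2<\cdots\) with \(\omega_{n_r}\leq2^{-r}\). Let the variables \(\varepsilon_i^{(r)}\) be independent, with the extremal law for \(n_r\), and set \(\varepsilon_i=\sum_r2^{-r}\varepsilon_i^{(r)}\). These errors are i.i.d.\ and centered, with variance below \(\sigma^2\). Conditioning on \(\varepsilon^{(r)}\) and applying Jensen's inequality gives \(\nu(X,\varepsilon)\geq\omega_n\sigma\sqrt{k_d(n)/n}\) on the extremal design for each \(n=n_r\).
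\end{remark}

\subsection{The tuning threshold for prediction improvement}

Inequality \eqref{eq:liu} is only a sufficient condition, so a large noise level does not by itself show that the refinement fails. The following theorem shows that it does fail on the extremal designs.

\begin{theorem}[Worst case threshold]\label{thm:threshold}
Consider either the class \(\mathcal L_d(L)\) in the setting of Theorem~\ref{thm:lipschitz}, with \(k=k_d(N)\), or the class \(\mathcal C(G)\) in the setting of Theorem~\ref{thm:gaussian}, with \(k=\log p/\log\Lambda\). Define \(\lambda^\star\) by \eqref{eq:star}, and let \(\lamL=\alpha\lambda^\star\) for a fixed \(\alpha>0\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item If \(\alpha>1\), there are \(c,\gamma>0\) depending only on \(\alpha\) with the following property. For every sequence of designs of the class in general position, noise laws, and vectors \(\beta_0\) with \(\Prob(E\neq\emptyset)\to1\), the rule \(\lamR=c|E|\) eventually satisfies
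\[
\mathrm{DMSE}\geq\gamma\lamL^2 .
\]
\item If \(\alpha<1\), put \(\gamma=\min\{1-\alpha,1/4\}\). There are designs of the class in general position, and centered i.i.d.\ two point errors of variance at most \(\sigma^2\), such that the following holds for \(\beta_0=(\theta\lamL,0,\dots,0)^\top\) and every fixed \(\theta\geq0\). With probability tending to one, \(E\neq\emptyset\) and
\begin{equation}\label{eq:harm}
\Delta\leq-2\gamma\lamL^2\,\frac{|E|}{|E|+\lamR}\qquad\text{simultaneously for all }\lamR\geq0 .
\end{equation}
For every fixed \(c_0>0\), the rule \(\lamR=c|E|\) eventually satisfies \(\mathrm{DMSE}\leq-\gamma\lamL^2/(1+c)\) for all \(c\geq c_0\).
\end{enumerate}
\end{theorem}

The proof is given at the end of Appendix~\ref{app:designs}.

\begin{remark}[Comparison with Gaussian errors]
Inequality \eqref{eq:harm} covers least squares refitting and every data dependent ridge penalty. Now take \(\theta>1\), keep the design and the tuning parameter, and replace the errors by independent Gaussian errors of variance \(\sigma^2\). Then \(\nu(X,\varepsilon)=o(\lamL)\), because \(\Gamma(X)=o(\sqrt k)\). Also \(\langle X_1,y\rangle_n/\lamL\to\theta\) in probability, so \(\Prob(E\neq\emptyset)\to1\). By \eqref{eq:liu}, the DMSE is eventually positive for each fixed \(c\). The sign of the mean gain is thus reversed by the error distribution alone.
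\end{remark}

\section{Discussion}

Under second moment assumptions, the Gaussian level does not determine the tuning range in which the centered refinement is guaranteed to help. Paths, surfaces, higher dimensional families and narrow clusters can all have Gaussian level of order \(\sigma/\sqrt n\), yet their worst case martingale levels have four different orders. The cause is the tail of the errors. Independent errors already attain the constants in Theorems~\ref{thm:lipschitz} and~\ref{thm:gaussian}. In contrast, for conditionally sub-Gaussian martingale differences with variance proxy \(\sigma^2\), Talagrand's comparison theorem gives \(\nu(X,\varepsilon)\leq C\sigma\Gamma(X)/\sqrt n\) \citep[Section~8.6]{vershynin2018}.

Since \(\log^*N\) and \(\log\log N\) grow very slowly, the practical message for Lipschitz families is favorable: almost all of the geometric reduction survives. For a general cluster, little of it can be guaranteed. These are worst case statements. They do not characterize \(M(X)\) for an individual design, and the negative examples have a coefficient of at most the order of the penalty. They concern the centered ridge refinement and do not exclude improvement by other procedures, such as those based on a robust loss.

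\appendix

\section{Technical Lemmas and Proofs}\label{app:lemmas}

Both proofs use the inequality \((z-a)_+\leq z^2/(4a)\), valid for \(a>0\).

\subsection*{Proof of Lemma~\ref{lem:clip}}
\begin{proof}
Fix \(v\) and put \(Y_i=T_a(v_i\xi_i)\). Since \(\xi_i\) is conditionally centered,
\[
|\E[Y_i\mid\mathcal F_{i-1}]|\leq\E[(|v_i\xi_i|-a)_+\mid\mathcal F_{i-1}]\leq\frac{v_i^2}{4an},
\qquad
\E[Y_i^2\mid\mathcal F_{i-1}]\leq\frac{v_i^2}{n}.
\]
For \(z\leq u\), we have \(e^z\leq1+z+z^2(e^u-1-u)/u^2\). Hence
\[
\E[e^{\pm uY_i/a}\mid\mathcal F_{i-1}]
\leq1+\frac{v_i^2}{na^2}\Bigl(\frac u4+e^u-1-u\Bigr)
\leq\exp\Bigl(\frac{e^uv_i^2}{na^2}\Bigr).
\]
Iterating gives \(\E\exp(\pm u\sum_iY_i/a)\leq\exp(e^u\delta^2/a^2)\). Sum over \(v\) and both signs, and apply Jensen's inequality.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:excess}}
\begin{proof}
Put \(Y_i^b=((K+|b_i|)|\xi_i|-a)_+\). Since \(\|b\|_n=1\), for each \(b\) we have almost surely
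\[
\sum_i\E[Y_i^b\mid\mathcal F_{i-1}]\leq\frac1{4an}\sum_i(K+|b_i|)^2\leq\frac{(K+1)^2}{4a}.
\]
Let \(D_i^b=Y_i^b-\E[Y_i^b\mid\mathcal F_{i-1}]\). As \(0\leq Y_i^b\leq2K|\xi_i|\), we have \(|D_i^b|\leq2K\max\{|\xi_i|,n^{-1/2}\}\). Thus \(\sum_i\E\max_b(D_i^b)^2\leq8K^2\). Similarly, \(\sum_i\E\max_b(b_i\xi_i)^2\leq K^2\). Apply \eqref{eq:nemirovski} to these two martingales.
\end{proof}

\section{Extremal Designs and Remaining Proofs}\label{app:designs}

All lower bounds come from designs whose columns are close to \(-\one\), but which contain, for every small set of rows, a column with entries close to \(K\) on that set.

\begin{definition}[Covering design]
A design satisfying Assumption~\ref{ass:design} is a \((k,\eta)\) \emph{covering design} if
\begin{enumerate}[label=(\roman*)]
\item \(\|X_j+\one\|_n\leq\eta\) and \(x_{ij}\geq-1-\eta\) for all \(i,j\);
\item for every set \(I\) of at most \(k\) rows, some \(j\) satisfies \(x_{ij}\geq K-\eta\) for all \(i\in I\).
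\end{enumerate}
\end{definition}

\begin{lemma}[Two point errors]\label{lem:noise}
Consider \((k,\eta)\) covering designs with \(k\to\infty\), \(\eta\to0\) and \(k/n\to0\). Let \(\zeta_i\) be independent Bernoulli variables with mean \(q=(k-k^{2/3})/n\), and put
\[
\varepsilon_i=\frac{\sigma(\zeta_i-q)}{\sqrt{q(1-q)}},\qquad \mu=(K+1)\sigma\sqrt{k/n}.
\]
There are events \(\Omega\) with \(\Prob(\Omega)\to1\) on which, uniformly,
\begin{equation}\label{eq:range}
\max_j\langle X_j,\varepsilon\rangle_n=(1+o(1))\mu,\qquad
\min_j\langle X_j,\varepsilon\rangle_n\geq-o(\mu).
\end{equation}
In particular, \(M(X)\geq(K+1-o(1))\sqrt k\). Moreover, \(\E\|X^\top\varepsilon/n\|_\infty^2=O(\mu^2)\).
\end{lemma}

\begin{proof}
Let \(I=\{i:\zeta_i=1\}\) and \(\Omega=\{k-2k^{2/3}\leq|I|\leq k\}\). Chebyshev's inequality gives \(\Prob(\Omega)\geq1-k^{-1/3}\). By (i), \(|n^{-1}\sum_ix_{ij}+1|\leq\eta\). Thus, uniformly in \(j\),
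\[
\langle X_j,\varepsilon\rangle_n=\frac{(1+o(1))\sigma}{\sqrt{nk}}\Bigl\{\sum_{i\in I}x_{ij}+(1+o(1))k\Bigr\}.
\]
On \(\Omega\), the sum over \(I\) lies in \([-(1+\eta)k,Kk]\). By (ii), it is at least \((K-\eta)(k-2k^{2/3})\) for some \(j\). This proves \eqref{eq:range}. The last claim follows from
\[
\|X^\top\varepsilon/n\|_\infty\leq\frac{K\sigma(|I|+nq)}{n\sqrt{q(1-q)}},\qquad \E|I|^2\leq k^2+k.\qedhere
\]
\end{proof}

We say that vectors \(\psi^1,\dots,\psi^p\in[0,1]^n\) \emph{cover \(k\) rows} if every set of at most \(k\) rows is contained in \(\{i:\psi_i^j=1\}\) for some \(j\). Write \(\Psi_\rho:=\{\psi\in[0,1]^n:\|\psi\|_n\leq\rho\}\).

\begin{lemma}[Normalization and general position]\label{lem:normalize}
There are \(\rho_K,C_K>0\) with the following property. If \(0<\rho\leq\rho_K\) and \(\psi^1,\dots,\psi^p\in\Psi_\rho\) cover \(k\) rows, then there is a \((k,C_K\rho)\) covering design in general position. If also \(\psi^j=\psi(t_j)\) for distinct points \(t_j\) and a \(\rho\)-Lipschitz map \(\psi:[0,1]^d\to(\Psi_\rho,\|\cdot\|_n)\), the design can be taken in \(\mathcal L_d(C_K\rho)\).
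\end{lemma}

\begin{proof}
Put \(\rho'=(K+1)\rho\) and \(H=1+K(1-2\rho')\). For \(\psi\in\Psi_\rho\), define
\[
\Phi(\psi):=\frac{H\psi-\one}{\|H\psi-\one\|_n}.
\]
The denominator lies in \([1-\rho',1+\rho']\), and \(\|\Phi(\psi)+\one\|_n\leq2\rho'\). The entries of \(\Phi(\psi)\) lie between \(-1/(1-\rho')\) and \(K(1-2\rho')/(1-\rho')\). Since \(K>1\), they lie strictly inside \((-K,K)\) for small \(\rho\). An entry with \(\psi_i=1\) is at least \(K(1-2\rho')/(1+\rho')\). For large \(C_K\), the columns \(\Phi(\psi^j)\) therefore satisfy the entry bound, (i) and (ii) with strict inequalities. The same is true of all sufficiently close columns \(X_j\) with \(\|X_j\|_n=1\).

A proper affine subspace meets the sphere in a set of surface measure zero. Hence almost every choice of normalized columns is in general position, and such choices exist arbitrarily close to \((\Phi(\psi^j))_j\).

For the last claim, note that \(v\mapsto v/\|v\|_n\) is \(4\)-Lipschitz on \(\{\|v\|_n\geq1/2\}\), so \(\Phi\circ\psi\) is \(4\rho'\)-Lipschitz. Fix Lipschitz functions \(w_j:[0,1]^d\to[0,1]\) with disjoint supports and \(w_j(t_j)=1\). Let \(f(t)\) be the normalization of
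\[
\Phi(\psi(t))+\sum_jw_j(t)\{X_j-\Phi(\psi^j)\}.
\]
Then \(f(t_j)=X_j\). For a sufficiently small perturbation, \(f\) is \(20\rho'\)-Lipschitz.
\end{proof}

The next lemma is the main construction. The parameter is expanded in a rapidly increasing mixed base, and each digit is used to reach one prescribed row. For \(d=2\), we use the classical logarithmic cutoff, which expresses the fact that a point in the plane has zero capacity.

\begin{lemma}[A Lipschitz family that covers many rows]\label{lem:family}
Fix an integer \(d\geq2\) and \(0<\rho<1\). There is \(C_{d,\rho}\) such that, for every integer \(k\) with \(1\leq k\leq k_d(N)-C_{d,\rho}\), there are a \(\rho\)-Lipschitz map \(\psi:[0,1]^d\to(\Psi_\rho,\|\cdot\|_n)\) and distinct points \(t_1,\dots,t_p\) whose images cover \(k\) rows.
\end{lemma}

\begin{proof}
\emph{Step 1: cutoff functions.}
For \(u\in\R^d\), let \(|u|_{\mathbb T}\) be the distance from \(u\) to \(\mathbb Z^d\) in the maximum norm. For an integer \(m\geq4\), put \(\mathbb G_m=\{0,1/m,\dots,(m-1)/m\}^d\) and
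\[
\chi_m(u):=\begin{cases}
\min\{1,(2-m|u|_{\mathbb T})_+\},& d\geq3,\\[3pt]
\min\Bigl\{1,\Bigl(\dfrac{2\log(1/|u|_{\mathbb T})}{\log m}-1\Bigr)_+\Bigr\},& d=2,
\end{cases}
\qquad
\kappa(m):=\begin{cases}m^{2-d},& d\geq3,\\ 1/\log m,& d=2.\end{cases}
\]
The function \(\chi_m\) is periodic and Lipschitz, and equals one on \(\{|u|_{\mathbb T}\leq1/m\}\). We claim that, for some \(C_0\) depending only on \(d\) and almost every \(u\),
\begin{equation}\label{eq:energy}
m^{-d}\sum_{z\in\mathbb G_m}\bigl\{\chi_m(u-z)^2+\|\nabla\chi_m(u-z)\|_2^2\bigr\}\leq C_0\kappa(m).
\end{equation}
For \(r\geq1/m\), at most \((3mr)^d\) grid points satisfy \(|u-z|_{\mathbb T}\leq r\). If \(d\geq3\), at most \(6^d\) terms of the sum are nonzero, and each is at most \(1+m^2\). This gives \eqref{eq:energy}.

If \(d=2\), the cutoff vanishes for \(|u|_{\mathbb T}\geq m^{-1/2}\), so the squared values contribute at most \(9/m\). The gradient is supported on \(1/m\leq|u|_{\mathbb T}\leq m^{-1/2}\), where its norm is at most \(2/(|u|_{\mathbb T}\log m)\). The shell \(2^j/m\leq|u-z|_{\mathbb T}<2^{j+1}/m\) contains at most \(36\cdot4^j\) grid points, and so contributes at most \(144/(\log m)^2\). There are \(O(\log m)\) relevant shells, which proves the claim.

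\emph{Step 2: the map.}
Set \(Q_0=1\). Recursively, let \(m_r\) be the least integer \(m\geq4\) such that
\begin{equation}\label{eq:bases}
2C_0Q_{r-1}^2\kappa(m)\leq2^{-r}\rho^2,
\end{equation}
and set \(Q_r=Q_{r-1}m_r\). Suppose for now that \(Q_k^d\leq N\). For \(r\leq k\) we then have \(m_r^d\leq n\), so there is a labeling \(z_r:\{1,\dots,n\}\to\mathbb G_{m_r}\) that uses each label at most \(2n/m_r^d\) times. Define
\[
\psi_i^{(r)}(t):=\chi_{m_r}\bigl(Q_{r-1}t-z_r(i)\bigr),\qquad
\psi_i(t):=\max_{r\leq k}\psi_i^{(r)}(t).
\]
By \eqref{eq:energy} and \eqref{eq:bases}, both \(\|\psi^{(r)}(t)\|_n^2\) and \(n^{-1}\sum_i\|\nabla\psi_i^{(r)}(t)\|_2^2\) are at most \(2^{-r}\rho^2\) for almost every \(t\in\R^d\). As \(\psi^{(r)}\) is Lipschitz, it follows that for all \(t,t'\),
\[
\|\psi^{(r)}(t)\|_n^2\leq2^{-r}\rho^2,\qquad
\|\psi^{(r)}(t)-\psi^{(r)}(t')\|_n^2\leq2^{-r}\rho^2\|t-t'\|_2^2.
\]
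Since \(|\max_ra_r-\max_rb_r|^2\leq\sum_r|a_r-b_r|^2\), the map \(\psi\) takes values in \(\Psi_\rho\) and is \(\rho\)-Lipschitz.

\emph{Step 3: the covering property.}
Given rows \(i_1,\dots,i_k\), with repetitions allowed, put
\[
t=\sum_{q=1}^k\frac{z_q(i_q)}{Q_{q-1}}\in\mathbb G_{Q_k}.
\]
Consider \(Q_{r-1}t-z_r(i_r)\). The terms with \(q<r\) are integer vectors, since \(m_q\) divides \(Q_{r-1}/Q_{q-1}\). The term with \(q=r\) cancels. Each coordinate of the sum of the remaining terms is nonnegative and at most
\[
Q_{r-1}\sum_{r<q\leq k}\Bigl(\frac1{Q_{q-1}}-\frac1{Q_q}\Bigr)\leq\frac1{m_r}.
\]
Thus \(\psi_{i_r}(t)=1\) for every \(r\). We take the \(Q_k^d\leq p\) points of \(\mathbb G_{Q_k}\) and add arbitrary distinct points to reach \(p\).

\emph{Step 4: the growth of \(Q_k\).}
It remains to verify \(Q_k^d\leq N\). In this step, constants depend on \(d\) and \(\rho\). If \(d\geq3\), the minimality of \(m_r\) gives
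\[
\log Q_r\leq\frac{d}{d-2}\log Q_{r-1}+Cr,
\qquad\text{and hence}\qquad
\log Q_k\leq C'\Bigl(\frac d{d-2}\Bigr)^k .
\]
So \(Q_k^d\leq N\) whenever \(k\leq k_d(N)-C_{d,\rho}\), for large \(C_{d,\rho}\).

If \(d=2\), minimality gives \(\log m_r\leq C2^rQ_{r-1}^2\). Since \(2^r\leq2Q_{r-1}\), we obtain \(\log Q_r\leq C'Q_{r-1}^3\). For a large constant \(C''\), the numbers \(P_r=C''Q_r^4\) satisfy \(\log P_r\leq P_{r-1}\). Hence \(\log^*P_k\leq k+\log^*C''\). If \(k<\log^*N-\log^*C''\), this implies \(Q_k^2\leq P_k<N\).
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lipschitz}}
\begin{proof}
The upper bound follows from \eqref{eq:lipcover} and Theorem~\ref{thm:entropy}. For the lower bound, let \(\rho=\rho_N\to0\) so slowly that \(C_{d,\rho}=o(k_d(N))\) in Lemma~\ref{lem:family}. Put \(k'=\lfloor k_d(N)-C_{d,\rho}\rfloor\), so that \(k'\sim k_d(N)\) and \(k'/n\to0\). Lemmas~\ref{lem:family} and~\ref{lem:normalize} give \((k',C_K\rho)\) covering designs in general position. They belong to \(\mathcal L_d(L)\) once \(C_K\rho\leq L\). Apply Lemma~\ref{lem:noise}.
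\end{proof}

\subsection*{Proof of Theorem~\ref{thm:gaussian}}
\begin{proof}
Put \(k=\log p/\log\Lambda\). Since \(\Lambda\leq\log p\) and \(\Lambda\to\infty\), we have \(k\to\infty\).

For the upper bound, Sudakov's minoration \citep[Section~7.4]{vershynin2018} states that \(\delta^2\log\mathcal N(X,\delta)\leq C\Gamma(X)^2\) for all \(\delta>0\). With \(\delta=(\log\Lambda)/\sqrt\Lambda\), it gives a \(\delta\)-net \(B\) with
\[
\log|B|\leq CG^2/\delta^2=Ck/\log\Lambda=o(k).
\]
For a column \(x\), let \(b\) be its nearest point in \(B\), and put \(v=x-b\). Since \(|v_i|\leq K+|b_i|\),
\[
|x^\top\xi|\leq U_a(b)+\Bigl|\sum_iT_a(v_i\xi_i)\Bigr|.
\]
Take \(a=(K+1)/(2\sqrt k)\) and \(u=\log(\delta^{-2})\sim\log\Lambda\). Lemmas~\ref{lem:clip} and~\ref{lem:excess} give
\[
M(X)\leq\frac{(K+1)^2}{4a}+o(\sqrt k)+\frac{a\log(2p)+a^{-1}}{u}=(K+1+o(1))\sqrt k,
\]
uniformly over \(\mathcal C(G)\).

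For the lower bound, let \(C_K\) be the constant of Lemma~\ref{lem:normalize}, and put
\[
R=\lceil200C_K^2\Lambda\rceil,\qquad k'=\Bigl\lfloor\frac{\log p}{\log(eR)}\Bigr\rfloor\sim k,\qquad \rho=\sqrt{2/R}.
\]
Then \(k'R=o((\log p)^2)\), so eventually \(k'R\leq n\), and \(k'/n\to0\). Split the rows into \(k'R\) blocks, each of size at most \(2n/(k'R)\). The indicators of the unions of \(k'\) blocks lie in \(\Psi_\rho\) and cover \(k'\) rows. Their number is \(\binom{k'R}{k'}\leq(eR)^{k'}\leq p\), and we repeat some of them to obtain \(p\) vectors.

Lemma~\ref{lem:normalize} gives a \((k',\eta)\) covering design in general position, with \(\eta=C_K\rho\leq1/(10\sqrt\Lambda)\). Writing \(X_j=-\one+(X_j+\one)\) and using the usual bound for a finite Gaussian maximum, we get
\[
\Gamma(X)\leq\sqrt{2/\pi}+\eta\sqrt{2\log(2p)}\leq\frac45+\frac G5\leq G.
\]
Thus \(X\in\mathcal C(G)\), and Lemma~\ref{lem:noise} completes the proof.
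\end{proof}

\subsection*{Proof of Theorem~\ref{thm:threshold}}
\begin{proof}
For (a), Theorems~\ref{thm:lipschitz} and~\ref{thm:gaussian} give \(\nu(X,\varepsilon)\leq(1+o(1))\lamL/\alpha\). Choose \(c\) with \(c(2c+1)/\{2(c+1)^2\}>1/\alpha\) and apply \eqref{eq:liu}.

For (b), take the covering designs from the two preceding proofs, for which \(\eta\to0\). Take the errors of Lemma~\ref{lem:noise}, multiplied by \(\min\{1,4\alpha/3\}\). By homogeneity, we may choose units so that \(\min\{1,4\alpha/3\}\lambda^\star=1\). Then
\[
\lamL=\max\{\alpha,3/4\}=1-\gamma .
\]
Put \(b_0=\theta\lamL\). We first work on the event \(\Omega\) of Lemma~\ref{lem:noise}. All \(o(1)\) terms are uniform on \(\Omega\) and do not depend on \(\lamR\).

\emph{The Lasso fit.}
Any two columns are within distance \(2\eta\), so \(\langle X_j,X_{j'}\rangle_n\in[1-2\eta^2,1]\). By \eqref{eq:range}, the numbers \(z_j=\langle X_j,y\rangle_n\) satisfy
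\[
\max_jz_j=b_0+1+o(1),\qquad \min_jz_j\geq b_0-o(1).
\]
Let \(\tilde\beta\) minimize the Lasso objective over nonnegative vectors, and put \(\tau=\|\tilde\beta\|_1\). Its optimality conditions are \(z_j-\langle X_j,X\tilde\beta\rangle_n\leq\lamL\), with equality on the support. The support is nonempty because \(\max_jz_j>\lamL\). Since \(\langle X_j,X\tilde\beta\rangle_n\in[(1-2\eta^2)\tau,\tau]\), we obtain
\[
(1-2\eta^2)\tau\leq\max_jz_j-\lamL\leq\tau,
\qquad\text{so}\qquad \tau=b_0+\gamma+o(1).
\]
Every residual correlation is therefore at least \(-\gamma-o(1)>-\lamL\). Hence \(\tilde\beta\) satisfies the optimality conditions of the unconstrained Lasso. It follows that \(\bL=\tilde\beta\), \(E\neq\emptyset\) and \(s=\one\).

\emph{The correction.}
Let \(m=|E|\), \(c=\lamR/m\) and \(\bar X=m^{-1}\sum_{j\in E}X_j\). Every column is within \(2\eta\) of \(\bar X\). Thus \(\|\bar X\|_n=1-o(1)\) and
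\[
X(\bL-\beta_0)=(\tau-b_0)\bar X+w,\qquad \|w\|_n\leq2\eta(\tau+b_0)=o(1).
\]
Put \(D=X\hat\delta\). The eigenvalues of \(\Sigma_{n,E}\) are at most its trace \(m\), so Proposition~\ref{prop:liu} gives
\[
\langle\bar X,D\rangle_n
=\frac{\lamL}{m}\one^\top\Sigma_{n,E}(\Sigma_{n,E}+\lamR I)^{-1}\one
\geq\frac{\lamL\,\one^\top\Sigma_{n,E}\one}{m(m+\lamR)}
=\frac{\lamL\|\bar X\|_n^2}{1+c}.
\]
Expanding the prediction gap,
\[
\Delta=-2(\tau-b_0)\langle\bar X,D\rangle_n-2\langle w,D\rangle_n-\|D\|_n^2 .
\]
The last two terms together are at most \(\|w\|_n^2\). For \(c\geq1\), they are also at most \(2\lamL\|w\|_n/c\), since \(\|D\|_n\leq\|\hat\delta\|_1\leq\lamL/c\). They are thus at most \(o(1)/(1+c)\), uniformly in \(c\geq0\). Consequently,
\[
\Delta\leq-\frac{2\gamma\lamL-o(1)}{1+c}.
\]
As \(\lamL=1-\gamma<1\) is fixed, this implies \eqref{eq:harm}.

\emph{The mean gap.}
Let \(\lamR=c|E|\) with \(c\geq c_0\), and put \(Z=\|X^\top\varepsilon/n\|_\infty\). By Proposition~\ref{prop:liu}, \(\Delta\leq2\lamL(\lamL+Z)/c\) for every outcome. Lemma~\ref{lem:noise} and the Cauchy--Schwarz inequality show that the expectation of \(\lamL+Z\) restricted to the complement of \(\Omega\) is \(o(1)\). Therefore
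\[
\mathrm{DMSE}\leq-\frac{2\gamma\lamL^2\,\Prob(\Omega)}{1+c}+\frac{o(1)}{c}.
\]
Since \((1+c)/c\leq1+1/c_0\), the right side is eventually at most \(-\gamma\lamL^2/(1+c)\) for all \(c\geq c_0\).
\end{proof}

\end{document}
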